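# Minimax Optimality of the Sign Test under Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired measurements often have noise levels that change from pair to pair. Zhang, Razaviyayn and Tse proved that the one-sided sign test is maximin for Gaussian pairs when these levels are unrestricted. We determine how much heterogeneity this conclusion needs. Suppose the standard deviations of the $n$ differences lie in $[1,K]$ and the standardized shift is at most one. Then no test improves on the worst-case power of the sign test, one-sided or two-sided, by more than $C_\alpha\big(1/\log^2K+1/(\sqrt n\log K)\big)$, and both terms are attained. We also find the exact large-sample maximin power for every $K$. Finally, we disprove the conjecture that the unrestricted problem has no worst-case distribution, and determine exactly the levels at which it has one.

## 1 INTRODUCTION

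In a before-and-after study each subject supplies one difference, and some subjects are much noisier than others. Zhang, Razaviyayn and Tse [1] model this with two assumptions:

- The differences $Y_1,\dots,Y_n$ are independent and Gaussian, with unknown standard deviations $\mu_1,\dots,\mu_n$.
- The probability $\theta$ of a positive difference is common to all pairs.

Their main theorem says that the one-sided sign test of $\theta=1/2$ has the largest worst-case power over all $\boldsymbol\mu\in(0,\infty)^n$. For the two-sided test they prove this up to an additive error. They conjecture that no worst-case distribution exists, meaning no least favourable pair of priors to which Theorem 8.1.1 of [2] could be applied.

Their proof averages over a box of log-scales and discards a boundary layer. If the scales span a factor $K$, that layer is negligible only when $\log K\gg n$. This leaves open whether the sign test is close to optimal when the noise levels are not exponentially far apart.

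**Contributions.** Let $\Delta_K$ be the amount by which the maximin power over $\boldsymbol\mu\in[1,K]^n$ exceeds the power of the sign test. Our main result (Theorems 2 and 6) is a finite-sample bound on $\Delta_K$. At level $\alpha$, for standardized shifts up to one, it gives
$$
\Delta_K\le \frac{C}{\sqrt\alpha}\left(\frac1{\log^2K}+\frac1{\sqrt n\,\log K}\right) \tag{1}
$$
with an absolute constant $C$. An explicit form of the bound holds for every shift. Letting $K\to\infty$ in it recovers the one-sided theorem of [1] and removes the error term from the two-sided theorem. Three further results accompany it.

- Neither term in (1) can be improved (Theorem 7). Against local alternatives, the sign test is asymptotically maximin if and only if $K\to\infty$, however slowly.
- For fixed $K$, the limiting maximin power is governed by an information number $I_K=2/\pi+(8\pi+o(1))/(\log_2K)^2$, where $2/\pi$ is the information in a sign (Theorem 9).
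- Every nonrandomized sign test has an explicit least favourable prior and is the unique maximin test. A randomized sign test is strictly dominated and has no such prior, unless it randomizes only when all signs agree (Theorem 10).

The proofs rest on one observation. Given the signs, the alternative moves each $\log|Y_i|$ by less than the log-odds of a single sign. A smooth prior on the log-scales hides a displacement this small. The usefulness of what remains depends on the spacing of the likelihood ratios of the signs, and this produces the two terms in (1).

**Related works.** The sign test is classically maximin over a nonparametric class [2, Sec. 8.1]. For unrestricted Gaussian scales, exact maximinity in both the one-sided and two-sided cases can also be deduced from the Hunt–Stein theorem [2, Sec. 8.5], so we claim no novelty for that limit. The Hunt–Stein theorem gives no rate, no least favourable prior and no uniqueness. Cai [3] proves that the two-sided sign test is unbiased for non-identically distributed data. Best invariant tests are admissible under suitable conditions with one translation parameter [4], and can be inadmissible with three or more [5]. Here there are $n$ such parameters, and the answer is decided by randomization. Han, Shetty and Shkrob [6] use normal scale mixtures for the different problem of estimating a common mean.

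We borrow several tools. The squared-sine prior and its dual tangent function come from the bounded normal mean problem [7, 8], and the minimum-information saddle point is Huber's [9]. The density proportional to $e^{-\epsilon\|x\|_\infty}$ is used to hide bounded displacements in differential privacy [10, 11]. The integral identity in Lemma 4 is a case of the representation of divergences by Bayes errors [12]. Breaking ties with a secondary statistic is a familiar device for discrete tests [13].

Section 2 sets up the problem and Section 3 presents the results. Proofs not given there are in the Supplemental Materials.

## 2 PROBLEM FORMULATION

As in [1], we observe independent variables
$$
X_i^A\sim\mathcal N(\nu_i,\rho_i\mu_i^2),\qquad X_i^B\sim\mathcal N(\nu_i+t\mu_i,(1-\rho_i)\mu_i^2),\qquad i=1,\dots,n.
$$
The nuisance parameter $\gamma$ consists of all $\nu_i\in\mathbb R$, $\rho_i\in[0,1]$ and $\mu_i>0$. The differences are $Y_i=X_i^B-X_i^A=\mu_i(Z_i+t)$, with $Z_i$ independent standard normal. Write
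$$
S_i=\operatorname{sgn}Y_i,\qquad T_i=\log|Y_i|,\qquad \tau_i=\log\mu_i .
$$

Fix $\delta>0$. The null hypothesis is $t=0$. In the one-sided case the alternative is $t=\delta$ and $0<\alpha<1$. In the two-sided case it is $t=\pm\delta$ and $0<\alpha\le1/2$. A test is a Borel function of all the data with values in $[0,1]$. We write $\mathbb E_0$ and $\mathbb E_1$ for expectations under the two hypotheses, and put
$$
\theta=\Phi(\delta),\qquad \lambda=\log\frac{\theta}{1-\theta},
$$
where $\Phi$ is the standard normal distribution function.

Let $W$ count the positive differences. Set $R=W-n/2$ in the one-sided case and $R=|W-n/2|$ in the two-sided case. The sign test is
$$
\phi^S=\mathbb I\{R>c\}+p\,\mathbb I\{R=c\},
$$
where the attainable value $c$ of $R$ and the number $p\in(0,1]$ make the size equal to $\alpha$. It is nonrandomized when $p=1$. Its power $\beta^S$ does not depend on $\gamma$.

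Let $P(u)$ and $Q(u)$ be the probabilities of $R=u$ under the null and the alternative. The ratio $\Lambda(u)=Q(u)/P(u)$ is proportional to $e^{\lambda u}$ in the one-sided case and to $\cosh(\lambda u)$ in the two-sided case. With $k=\Lambda(c)$,
$$
\beta^S-k\alpha=\sum_u\big(Q(u)-kP(u)\big)_+,\qquad\text{and hence } k\le1/\alpha. \tag{2}
$$

For $K>1$ put $L=\log K$ and define
$$
\Delta_K=\sup\Big\{\inf\mathbb E_1[\phi]\ :\ \sup\mathbb E_0[\phi]\le\alpha\Big\}-\beta^S .
$$
The inner infimum and supremum run over all $\gamma$ with $\boldsymbol\mu\in[1,K]^n$. In the two-sided case the infimum also runs over the sign of $t$. Competing tests may depend on $K$ and $\delta$, and need to control their size only on this box. By rescaling, any box $\prod_i[m_i,Km_i]$ gives the same value.

Define $\Delta'_K$ in the same way for the larger set $\{\max_i\mu_i/\min_i\mu_i\le K\}$. Then $0\le\Delta'_K\le\Delta_K$.

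Whenever we put a prior on $\boldsymbol\tau$, we set $\boldsymbol\nu=\boldsymbol\rho=0$, so that the data reduce to $\mathbf Y$. In the two-sided case we also give $t=\pm\delta$ equal weights. Given $R$, the vector $\mathbf S$ is then uniform on its possible values under both hypotheses. The letter $C$ denotes absolute constants that may change from line to line.

## 3 OPTIMALITY OF SIGN TEST

We first compare the magnitudes under the two hypotheses. Let $M=\Phi/\Phi'$.

**Fact 1.** *There is a smooth function $(t,v)\mapsto U_t(v)$ on $\mathbb R\times(0,1)$ with the following properties. If $V$ is uniform on $(0,1)$, then $U_t=U_t(V)$ has the law of $\log(Z+t)$ given $Z+t>0$. Moreover $0<\partial_tU_t\le(\log M)'(t)$. Consequently there are constants $d_\pm>0$ with*
$$
|U_{\pm\delta}-U_0|\le d_\pm,\qquad d_++d_-=\lambda .
$$

The proof is in Supp. Sec. 1. By the symmetry of $Z$, given $\mathbf S=\mathbf s$ we may write
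$$
T_i=\tau_i+U_{s_it}(V_i),\qquad V_1,\dots,V_n\ \text{independent and uniform}. \tag{3}
$$

### 3.1 One-sided Case

Let $A=\max_u\sqrt{P(u)Q(u)}$.

**Theorem 2.** *In the one-sided case, for all $n\ge1$, $\delta>0$, $\alpha\in(0,1)$ and $K>1$,*
$$
\Delta_K\le\frac{A\lambda}{\sqrt\alpha}\left(\frac{\pi\sqrt n}{L}+\frac{2\pi^2n}{L^2}\right). \tag{4}
$$
*If $\delta\le1$, then (1) holds.*

To see where the two terms come from, take $\delta$ of order $n^{-1/2}$. The log-likelihood ratio of the signs lies on a lattice with spacing of order $n^{-1/2}$. Under a smooth prior, the magnitudes perturb it by about $1/L$. This changes the decision at about $1+\sqrt n/L$ lattice points. Each has probability about $n^{-1/2}$ and yields a conditional gain of about $1/L$.

*Proof.* There are three steps. The lemmas hold in both the one-sided and two-sided cases and are proved in Supp. Sec. 3.

**Step 1:** We replace the magnitudes by a single experiment that does not depend on the signs. Give the $\tau_i$ independent priors with density
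$$
g(x)=\frac2L\sin^2\frac{\pi x}{L},\qquad 0\le x\le L .
$$
Let $q_t$ be the density of $\tau_1+U_t$, with independent summands. Define
$$
v_0=q_0^{\otimes 2n},\qquad v_1=q_\delta^{\otimes n}\otimes q_{-\delta}^{\otimes n},\qquad H^2=\int(\sqrt{v_1}-\sqrt{v_0})^2,
$$
$$
J(x)=e^{-|x|/2}-\int\min\big(e^{x/2}v_1,\ e^{-x/2}v_0\big).
$$

**Lemma 3.** *We have $H\le\pi\lambda\sqrt n/L$ and*
$$
\Delta_K\le \frac{A}{\sqrt\alpha}\sum_uJ\big(\log(\Lambda(u)/k)\big).
$$

**Step 2:** We sum over the lattice.

**Lemma 4.** *The function $J$ is nonnegative, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Also $J(0)\le H$ and $\int J=2H^2$. Hence, for every $\ell>0$,*
$$
\sum_{j\in\mathbb Z}J(\ell j)\le H+2H^2/\ell .
$$

In the one-sided case $\log(\Lambda(u)/k)=\lambda(u-c)$, and $u-c$ is an integer. Taking $\ell=\lambda$ proves (4).

**Step 3:** We make the bound uniform in $n$ and $\delta$. Put $y=\lambda\sqrt n$.

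**Lemma 5.** *If $\delta\le1$, then $A\le Cn^{-1/2}e^{-y^2/C}$.*

The right side of (4) is therefore at most $C\alpha^{-1/2}ye^{-y^2/C}\big(n^{-1/2}L^{-1}+L^{-2}\big)$. Since $ye^{-y^2/C}$ is bounded, (1) follows. ∎

A test that has level $\alpha$ for all scales is a competitor for every $K$. Letting $K\to\infty$ in (4) thus gives Theorem 3 of [1].

### 3.2 Two-sided Case

The values of $\log\Lambda$ are no longer equally spaced, but convexity supplies a substitute for the spacing.

**Theorem 6.** *In the two-sided case, for all $n\ge1$, $\delta>0$, $\alpha\in(0,1/2]$ and $K>1$,*
$$
\Delta_K\le\frac{A\lambda}{\sqrt\alpha}\left(\frac{\pi\sqrt n}{L}+\frac{2\pi^2n}{L^2}\cdot\frac{y/8}{\log\cosh(y/8)}\right),\qquad y=\lambda\sqrt n .
$$
*If $\delta\le1$, then (1) holds.*

The proof is in Supp. Sec. 2.1. The bound vanishes as $K\to\infty$, so the term $\frac\alpha2e^{-n\delta^2/2}$ in Theorem 8 of [1] can be dropped.

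### 3.3 Comparison with Tests That Use the Magnitudes

We next construct tests that attain the order of (1). They need a bound only on the ratio of the scales.

**Theorem 7.** *Fix $h>0$ and $\alpha_0\in(0,1/2)$. There are $a>0$ and $n_0$ such that, in both cases, for $\delta=h/\sqrt n$, $n\ge n_0$, $\alpha\in[\alpha_0,1/2]$ and $K\ge e$,*
$$
\Delta_K\ \ge\ \Delta'_K\ \ge\ a\left(\frac{\mathbb I\{L\le a\sqrt n\}}{L^2}+\frac{p(1-p)}{\sqrt n\,L}\right).
$$
*The test that achieves this gain has size exactly $\alpha$ for every $\boldsymbol\mu\in(0,\infty)^n$.*

In this setting both gaps have exact order $1/\log^2K$ throughout $e\le K\le e^{a\sqrt n}$. At levels with $p=1/2$, the right side of (1) is their exact order for all $K\ge e$. Since the gaps are nonincreasing in $K$, they tend to zero along a sequence $K_n$ if and only if $K_n\to\infty$.

The proof (Supp. Sec. 2.2) uses one extra bit, obtained by comparing the magnitudes of randomly matched positive and negative differences.

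**Lemma 8.** *For each $b\ge1$ there is a randomized statistic $B\in\{-1,1\}$, computed from $\mathbf Y$ without knowledge of $\delta$, with the following properties. Let $u$ be a value of $R$ with $|u|<n/2$, and with $u>0$ in the two-sided case. Then for all $\gamma$ and $\delta>0$,*
$$
\mathbb E_0[B\mid R=u]=0,\qquad \mathbb E_1[B\mid R=u]>0 .
$$
*If $\delta\le1$ and $\max_i\mu_i/\min_i\mu_i\le e^b$, then*
$$
\mathbb E_1[B\mid R=u]\ge a_0\,\omega(u)\min\Big(1,\ \frac{\delta}{b}\sqrt{n/2-|u|}\Big).
$$
*Here $a_0>0$ is absolute, $\omega=1$ in the one-sided case, and $\omega(u)=\tanh(\lambda u)$ in the two-sided case.*

In large samples the gap can be computed exactly. For a law $G$ on $[1,K]$, let $\mu\sim G$ be independent of $Z$, and put
$$
I(G)=\mathbb E\big[\mathbb E[Z\mid\mu Z]^2\big],\qquad I_K=\inf_GI(G).
$$
Let $z_\alpha=\Phi^{-1}(1-\alpha)$. Set $\Psi(x)=\Phi(x-z_\alpha)$ in the one-sided case, and $\Psi(x)=\Phi(x-z_{\alpha/2})+\Phi(-x-z_{\alpha/2})$ in the two-sided case.

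**Theorem 9.** *Fix $K$, $\alpha$ and $h>0$, and let $\delta=h/\sqrt n$. In both cases,*
$$
\lim_{n\to\infty}\Delta_K=\Psi\big(h\sqrt{I_K}\big)-\Psi\big(h\sqrt{2/\pi}\big).
$$
*As $K\to\infty$,*
$$
I_K=\frac2\pi+\frac{8\pi+o(1)}{(\log_2K)^2}. \tag{5}
$$

The proof is in Supp. Sec. 2.3. The Pitman efficiency of the sign test relative to the maximin test is therefore $1-(1+o(1))(2\pi/\log_2K)^2$.

### 3.4 Least Favourable Priors

Return to unrestricted scales. A pair of probability priors, one on each hypothesis, is *least favourable* if the most powerful level-$\alpha$ test between the two mixtures has power $\beta^S$.

It is observed in [1] that no prior makes the signs sufficient. A least favourable pair needs less: the magnitudes must never carry the likelihood ratio across the critical value.

**Theorem 10.** *Let $n\ge2$ and $\delta>0$. The following hold in both cases.*

*(i) Suppose $p=1$, and let $\epsilon=\frac1{2\lambda}\log\frac{\Lambda(c)}{\Lambda(c-1)}$. The prior under which $\boldsymbol\tau$ has density proportional to*
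$$
\exp\big(-\epsilon\max_i|\tau_i|\big), \tag{6}
$$
*used under both hypotheses, is least favourable. Every maximin test equals $\phi^S$ Lebesgue almost everywhere. Moreover $\Delta_K\le(1+1/\alpha)2^nK^{-\epsilon/4}$.*

*(ii) Suppose $p<1$ and $|c|<n/2$. There is a test of size exactly $\alpha$ whose power exceeds $\beta^S$ for every $\gamma$ and every $\delta>0$. No least favourable pair exists.*

*(iii) Suppose $p<1$ and $|c|=n/2$. Then a least favourable pair exists.*

The proof is in Supp. Sec. 2.4. In the one-sided case $\epsilon=1/2$, so a single prior serves every shift and every nonrandomized level.

**Remark 11.** The polynomial decay in (i) cannot in general be replaced by anything faster. Consider the one-sided case with $p=1$, $\delta\le1$, $K\ge e$ and $2\le w\le n-1$, where $w=n/2+c$.

Let $F$ be the event that $|Y_1|\le a_0/(2L)$ and exactly $w-1$ of $Y_2,\dots,Y_n$ are positive. On $F$ the sign test rejects exactly when $S_1=1$. On $F$, replace $S_1$ by the bit of Lemma 8 computed from $Y_2,\dots,Y_n$ with $b=L$. The size is unchanged. For $\boldsymbol\mu\in[1,K]^n$,
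$$
\mathbb E_1[B\mid F]\ge \frac{a_0\delta}{L},\qquad \mathbb E_1[S_1\mid F]=\mathbb E_1\big[\tanh(\delta|Y_1|/\mu_1)\mid F\big]\le\frac{a_0\delta}{2L}.
$$
For fixed $n$ and $\delta$, the probability of $F$ is at least a constant times $1/(KL)$. So $\Delta_K$ lies between constant multiples of $K^{-1}L^{-2}$ and $K^{-1/8}$. We do not determine the exact exponent.

# Supplemental Materials

## 1 Proof of Fact 1

Put $x_t=t-\Phi^{-1}(v\Phi(t))>0$ and $U_t(v)=\log x_t$. For uniform $v$ and $x>0$ we have $\mathbb P(x_t>x)=\Phi(t-x)/\Phi(t)$, which is the required law.

Differentiating $\log\Phi(t-x_t)=\log v+\log\Phi(t)$ gives
$$
\partial_tx_t=\frac{M(t)-M(t-x_t)}{M(t)} .
$$
The function $M(t)=\int_0^\infty e^{tx-x^2/2}dx$ is strictly increasing and convex. Hence $0<\partial_tx_t\le x_tM'(t)/M(t)$, which is the derivative bound.

Integrate this bound and take $d_\pm=|\log M(\pm\delta)-\log M(0)|$. Since $\Phi'$ is even, $d_++d_-=\log(\Phi(\delta)/\Phi(-\delta))=\lambda$. ∎

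## 2 Proofs of Theorems

### 2.1 Proof of Theorem 6

Under the null, $\mathbb P(R\le c)>1-\alpha\ge1/2$ and $\mathbb P(R=0)\le1/2$, so $c\ge1/2$. The event $R\le c$ contains $2c+1\le4c$ values of $W$, each of probability at most $n^{-1/2}$. Therefore
$$
c\ge\sqrt n/8 . \tag{7}
$$

The function $f(u)=\log\cosh(\lambda u)$ is convex and vanishes at zero. For $u\ge0$ with $u\ne c$, it follows that
$$
\frac{\log(\Lambda(u)/k)}{u-c}=\frac{f(u)-f(c)}{u-c}\ge\frac{f(c)}c\ge\frac{f(\sqrt n/8)}{\sqrt n/8}=:\ell .
$$
By the monotonicity in Lemma 4, $J(\log(\Lambda(u)/k))\le J(\ell(u-c))$. Lemmas 3 and 4 now give the stated bound, because $\lambda/\ell=(y/8)/\log\cosh(y/8)$.

This ratio is at most $C(1+1/y)$, and $(1+y)e^{-y^2/C}$ is bounded. So Lemma 5 gives (1). ∎

### 2.2 Proof of Theorem 7

In this proof, implied constants depend only on $h$ and $\alpha_0$, and $n$ is large.

We have $\lambda\asymp n^{-1/2}$. Since $\alpha\le1/2$ we have $c\ge0$, and Chebyshev's inequality gives $c\le\sqrt{n/(4\alpha_0)}$. Consider the values $u$ with $|u-c|\le\sqrt n/16$. On this window the binomial local limit theorem gives $P(u)\asymp Q(u)\asymp n^{-1/2}$, so $k\asymp1$. Also $n/2-|u|\ge n/4$ there, and $\omega(u)\asymp1$ by (7).

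Apply Lemma 8 with $b=L$. For a small constant $a_1\in(0,1)$,
$$
\mathbb E_1[B\mid R=u]\ge\kappa:=a_1/L
$$
throughout the window, whenever the ratio of the scales is at most $K$. Decrease $a_1$ so that $N=\lfloor\kappa/(2\lambda)\rfloor\le\sqrt n/16$ for all $L\ge1$.

Put $w_j=\min(P(c-j),P(c+j))$ and
$$
\phi=\phi^S+\min(p,1-p)\,B\,\mathbb I\{R=c\}+\sum_{j=1}^N\frac{w_j}2\left[\frac{(1+B)\,\mathbb I\{R=c-j\}}{P(c-j)}-\frac{(1-B)\,\mathbb I\{R=c+j\}}{P(c+j)}\right].
$$
This takes values in $[0,1]$, and averaging over the auxiliary randomness makes it a Borel test. Each added term has null mean zero for every $\gamma$, so the size is exactly $\alpha$.

Since $\log\Lambda$ is $\lambda$-Lipschitz and $\lambda j\le\kappa/2$, the $j$th term of the sum has alternative mean at least
$$
\frac{kw_j}2\big[(1+\kappa)e^{-\lambda j}-(1-\kappa)e^{\lambda j}\big]=kw_j\cosh(\lambda j)\big[\kappa-\tanh(\lambda j)\big]\ge\frac{kw_j\kappa}2 .
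$$
The term at $R=c$ has mean at least $p(1-p)Q(c)\kappa$. The total gain is thus at least a constant times $\kappa\,(p(1-p)+N)/\sqrt n$.

If $L\le a\sqrt n$ with $a$ small, then $\kappa\ge2\lambda$, and so $N\ge\kappa/(4\lambda)\asymp\sqrt n/L$. This gives both terms. ∎

### 2.3 Proof of Theorem 9

**A saddle point.** Let $s_G(y)=\mathbb E[Z\mid\mu Z=y]$. Then $|y|/K\le|s_G(y)|\le|y|$, and the density of $\mu Z$ is at most $\Phi'(y/K)$. For each $y$, both this density and $s_G(y)$ are weakly continuous in $G$. By dominated convergence $I$ is weakly continuous, so it has a minimizer $G^*$. Write $s=s_{G^*}$.

Put $D(f,m)=\mathbb E[2Zf(mZ)-f(mZ)^2]$. Then $\int D(f,m)\,dG(m)\le I(G)$, with equality at $f=s_G$. Fix $m\in[1,K]$, and let $G_\eta$ be the mixture of $G^*$ with weight $1-\eta$ and the point mass at $m$ with weight $\eta$. Then
$$
I_K\le I(G_\eta)\le(1-\eta)I_K+\eta D(s_{G_\eta},m).
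$$
So $D(s_{G_\eta},m)\ge I_K$. Letting $\eta\downarrow0$ gives
$$
D(s,m)\ge I_K\qquad\text{for all }m\in[1,K]. \tag{8}
$$

**Attainment.** Take any sequence of scale vectors in $[1,K]^n$, and put
$$
a_n=\frac1n\sum_i\mathbb E[Zs(\mu_iZ)],\qquad \sigma_n^2=\frac1n\sum_i\mathbb E[s(\mu_iZ)^2]\in[K^{-2},1].
$$
By (8), $a_n/\sigma_n\ge(I_K+\sigma_n^2)/(2\sigma_n)\ge\sqrt{I_K}$.

The function $s$ is odd, and shifting $Z$ by $t$ multiplies its density by $e^{tZ-t^2/2}$. Hence, uniformly in $\mu_i$, the variable $s(Y_i)$ has mean $t\,\mathbb E[Zs(\mu_iZ)]+O(t^2)$, second moment $\mathbb E[s(\mu_iZ)^2]+O(|t|)$ and bounded fourth moment. For $t\in\{0,\pm h/\sqrt n\}$, Lyapunov's theorem and Chebyshev's inequality give
$$
\frac{\sum_is(Y_i)}{\sqrt{\sum_is(Y_i)^2}}-t\sqrt n\,\frac{a_n}{\sigma_n}\ \Rightarrow\ \mathcal N(0,1).
$$
Compare the self-normalized sum, or its absolute value, with the normal critical value for a level $\alpha'<\alpha$. The sequence of scales was arbitrary, so this test has level $\alpha$ on the whole box for large $n$. Letting $\alpha'\uparrow\alpha$ shows that $\liminf(\beta^S+\Delta_K)\ge\Psi(h\sqrt{I_K})$.

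**Converse.** Draw the $\mu_i$ independently from $G^*$. The likelihood ratio of one observation is
$$
\mathbb E_0[e^{tZ-t^2/2}\mid Y]=1+ts(Y)+O_{L^2}(t^2).
$$
The model is therefore differentiable in quadratic mean at zero, with score $s$ and information $I_K$. By [14, Theorem 7.2], the log-likelihood ratio of the sample at $t=\pm h/\sqrt n$ is, under the null,
$$
\pm hn^{-1/2}\sum_is(Y_i)-h^2I_K/2+o_P(1).
$$
So the likelihood ratio $\Lambda_n$ of the two mixtures converges in null law to the likelihood ratio for testing $\mathcal N(0,1)$ against $\mathcal N(h\sqrt{I_K},1)$. In the two-sided case the latter law is symmetrized.

For any $x>0$, a level-$\alpha$ test has mixture power at most $x\alpha+1-\mathbb E_0\min(\Lambda_n,x)$. Take $x$ to be the critical value in the limit problem. The bound then converges to $\Psi(h\sqrt{I_K})$. Finally, $\beta^S\to\Psi(h\sqrt{2/\pi})$ by the central limit theorem. This proves the first assertion.

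**Reduction of (5).** Put $\xi=|Z|-\sqrt{2/\pi}$, realize $\log|Z|$ as $U_0$, and let $T=\tau+U_0$ with $\tau=\log\mu$. The sign of $Z$ is independent of $(|Z|,\mu)$, so
$$
I(G)-2/\pi=\mathbb E\big[\mathbb E[\xi\mid T]^2\big]. \tag{9}
$$

Let $\dot U=\partial_tU_t|_{t=0}$, which is bounded by Fact 1. For $f\in C^1$ with bounded derivative, differentiate
$$
\mathbb Ef(U_t)=M(t)^{-1}\int_0^\infty f(\log x)e^{tx-x^2/2}dx
$$
at zero to obtain
$$
\mathbb E[\xi f(U_0)]=\mathbb E[\dot Uf'(U_0)]. \tag{10}
$$
Take $f(u)=u$ and use $\mathbb E|Z|^r=2^{r/2}\Gamma(\frac{r+1}2)/\sqrt\pi$. This gives
$$
\bar v:=\mathbb E\dot U=\sqrt{\frac2\pi}\cdot\frac12\left(\frac{\Gamma'(1)}{\Gamma(1)}-\frac{\Gamma'(1/2)}{\Gamma(1/2)}\right)=\sqrt{\frac2\pi}\,\log2 .
$$
Thus (5) is equivalent to $L^2(I_K-2/\pi)\to4\pi^2\bar v^2$.

**Lower bound in (5).** Fix $0<b<\pi$. Choose a smooth compactly supported $\psi$ that equals $2b\tan(b(x-\frac12))$ on $[0,1]$. On that interval $2\psi'-\psi^2=4b^2$.

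The right side of (9) is at least $\mathbb E[2\xi f(T)-f(T)^2]$ for every bounded $f$. Take $f(x)=\bar vL^{-1}\psi(x/L)$ and apply (10) conditionally on $\tau$:
$$
L^2\big(I(G)-2/\pi\big)\ge\mathbb E\big[2\bar v\,\dot U\psi'(T/L)-\bar v^2\psi(T/L)^2\big]=4b^2\bar v^2+O(1/L).
$$
The error is uniform in $G$, because $\tau/L\in[0,1]$, $\mathbb E|U_0|<\infty$, and $\psi'$ and $\psi^2$ are Lipschitz. Let $L\to\infty$ and then $b\uparrow\pi$.

**Upper bound in (5).** Let $\tau/L$ have the density $g_1(x)=2\sin^2(\pi x)\mathbb I\{0<x<1\}$, which is $C^1$ on $\mathbb R$. By (9), (10) and a change of variable,
$$
L^2\big(I(G)-2/\pi\big)=\int\frac{\big(\mathbb E[\dot Ug_1'(x-U_0/L)]\big)^2}{\mathbb E[g_1(x-U_0/L)]}\,dx .
$$
Put $j(x)=8\pi^2\cos^2(\pi x)\mathbb I\{0<x<1\}$, so that $g_1'^2=jg_1$. By Cauchy–Schwarz, the integrand is at most $\mathbb E[\dot U^2j(x-U_0/L)]$. This majorant converges almost everywhere to $\mathbb E[\dot U^2]\,j(x)$ and has the same integral as its limit. The integrand itself converges almost everywhere to $\bar v^2j(x)$. By generalized dominated convergence, the integral tends to $\bar v^2\int j=4\pi^2\bar v^2$. ∎

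### 2.4 Proof of Theorem 10

Let $\boldsymbol\zeta$ have the density (6). Its logarithm is $\epsilon$-Lipschitz for $\|\cdot\|_\infty$, which has the following consequence.

(∗) Suppose random vectors $\boldsymbol\Xi$ and $\boldsymbol\Xi'$, independent of $\boldsymbol\zeta$, can be coupled so that $\|\boldsymbol\Xi-\boldsymbol\Xi'\|_\infty\le d$. Then the densities of $\boldsymbol\zeta+\boldsymbol\Xi$ and $\boldsymbol\zeta+\boldsymbol\Xi'$ have ratio in $[e^{-\epsilon d},e^{\epsilon d}]$ everywhere.

**Part (i).** Since $p=1$ and $\alpha<1$, the value $c-1$ is attainable and $\epsilon>0$. Apply (∗) to (3), conditionally on $\mathbf S$. By Fact 1, the likelihood ratio of the two mixtures is $\Lambda(R)e^{\chi}$ with
$$
|\chi|\le\epsilon\max(d_+,d_-)<\epsilon\lambda .
$$
Let $k'=\sqrt{\Lambda(c)\Lambda(c-1)}$, so that $\Lambda(c)=k'e^{\epsilon\lambda}$ and $\Lambda(c-1)=k'e^{-\epsilon\lambda}$. The likelihood ratio is strictly above $k'$ on $\{R\ge c\}$ and strictly below $k'$ elsewhere. By the Neyman–Pearson lemma, $\phi^S$ is the most powerful test between the mixtures, uniquely up to Lebesgue null sets. So the prior is least favourable.

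Now let $\phi$ be any maximin test of the full data, and fix $\boldsymbol\nu$. Taking $\boldsymbol\rho=0$ shows that $\mathbf y\mapsto\phi(\boldsymbol\nu,\boldsymbol\nu+\mathbf y)$ has mixture size at most $\alpha$ and mixture power at least $\beta^S$. It therefore equals $\phi^S$ for almost every $\mathbf y$. Fubini's theorem gives uniqueness on $\mathbb R^{2n}$.

For the last claim, centre the prior at $(L/2,\dots,L/2)$, which does not affect the argument above. The variable $\epsilon\|\boldsymbol\zeta\|_\infty$ has the Gamma$(n,1)$ law. The prior mass outside $[0,L]^n$ is therefore
$$
\eta\le e^{-\epsilon L/4}\,\mathbb Ee^{\epsilon\|\boldsymbol\zeta\|_\infty/2}=2^nK^{-\epsilon/4}.
$$
A test with level $\alpha$ and worst-case power $\beta$ on the box has mixture size at most $\alpha+\eta$ and mixture power at least $\beta-\eta$. Hence $\beta-\eta-k'(\alpha+\eta)\le\beta^S-k'\alpha$. Since $k'\le k\le1/\alpha$, the bound follows.

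**Part (ii).** In the two-sided case $c>0$ by (7). Take $B$ from Lemma 8 with $b=1$. The test
$$
\phi^S+\min(p,1-p)\,B\,\mathbb I\{R=c\}
$$
has size $\alpha$ and power greater than $\beta^S$ at every parameter value. Its power against any mixture of alternatives is then also greater than $\beta^S$, so no pair of priors is least favourable.

**Part (iii).** Let $c'$ be the value of $R$ adjacent to $c$, and now define $\epsilon$ by $2\epsilon\lambda=|\log(\Lambda(c)/\Lambda(c'))|$. Let $\boldsymbol\Xi_0$ and $\boldsymbol\Xi_1$ have the laws of $\mathbf T-\boldsymbol\tau$ given $R=c$ under the null and the alternative. In the two-sided case, symmetry shows that these are also the laws given either of the two sign vectors with $R=c$.

With all summands independent, use the priors
$$
\boldsymbol\tau=\boldsymbol\zeta+\boldsymbol\Xi_1\ \text{ under the null},\qquad \boldsymbol\tau=\boldsymbol\zeta+\boldsymbol\Xi_0\ \text{ under the alternative}.
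$$
On $\{R=c\}$, the conditional law of $\mathbf T$ is that of $\boldsymbol\zeta+\boldsymbol\Xi_0+\boldsymbol\Xi_1$ under both hypotheses. The likelihood ratio there is exactly $k$.

For any other sign vector, Fact 1 couples the two conditional laws of $\mathbf T-\boldsymbol\zeta$ within distance $2\lambda$. By (∗), the likelihood ratio is within a factor $e^{2\epsilon\lambda}$ of $\Lambda(R)$. It is thus at most $k$ when $R<c$ and at least $k$ when $R>c$. By the Neyman–Pearson lemma, $\phi^S$ is most powerful. ∎

## 3 Proofs of Lemmas

### 3.1 Proof of Lemma 3

Extended by zero, $\sqrt g$ is absolutely continuous and its derivative has $L^2$ norm $\pi/L$. Squared Hellinger distance is jointly convex, so Fact 1 gives
$$
\int\big(\sqrt{q_{\pm\delta}}-\sqrt{q_0}\big)^2\le\mathbb E\big\|\sqrt g(\cdot-U_{\pm\delta})-\sqrt g(\cdot-U_0)\big\|_2^2\le\frac{\pi^2d_\pm^2}{L^2}.
$$
It is also subadditive over products. Hence $H^2\le n\pi^2(d_+^2+d_-^2)/L^2\le n\pi^2\lambda^2/L^2$.

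Fix $u$, and suppose $(x_1^+,\dots,x_n^+,x_1^-,\dots,x_n^-)$ has density $v_j$ with $j\in\{0,1\}$. Draw $\mathbf s$ uniformly among the sign vectors with $R=u$. In the one-sided case put $\sigma=+$. In the two-sided case draw $\sigma$ from the conditional law of $\operatorname{sgn}t$ given $\mathbf S=\mathbf s$ under the alternative. Output the signs $s_i$ and the log-magnitudes $x_i^{\sigma s_i}$.

This procedure does not depend on $j$. By (3), its output has the law of $(\mathbf S,\mathbf T)$ given $R=u$ under mixture $j$. So for any test $\phi$ there are functions $\phi_u$ with values in $[0,1]$ such that $\mathbb E_j[\phi\mid R=u]=\int\phi_uv_j$ under both mixtures. Therefore
$$
\mathbb E_1\phi-k\,\mathbb E_0\phi\le\sum_u\int\big(Q(u)v_1-kP(u)v_0\big)_+ .
$$
Suppose $\phi$ has level $\alpha$ on the box. Its worst-case power is at most its mixture power. Subtracting (2) and using $(a-b)_+=a-\min(a,b)$, we get
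$$
\Delta_K\le\sum_u\Big[\min\big(Q(u),kP(u)\big)-\int\min\big(Q(u)v_1,kP(u)v_0\big)\Big].
$$
The summand is nonnegative and equals $\sqrt{kP(u)Q(u)}\,J(\log(\Lambda(u)/k))$. Finally, $\sqrt{kP(u)Q(u)}\le A/\sqrt\alpha$ by (2). ∎

### 3.2 Proof of Lemma 4

We have
$$
J(x)=\int(e^{x/2}v_1-e^{-x/2}v_0)_+\quad(x\le0),\qquad J(x)=\int(e^{-x/2}v_0-e^{x/2}v_1)_+\quad(x\ge0).
$$
This gives nonnegativity and monotonicity. By Cauchy–Schwarz, $J(0)=\frac12\int|v_1-v_0|\le H$.

For $a,b\ge0$ we have $\int_{\mathbb R}\min(e^{x/2}a,e^{-x/2}b)\,dx=4\sqrt{ab}$. By Fubini's theorem, $\int J=4-4\int\sqrt{v_0v_1}=2H^2$. Monotonicity then gives $\ell\sum_{j\ne0}J(\ell j)\le2H^2$. ∎

### 3.3 Proof of Lemma 5

For $\delta\le1$ we have $\lambda<2$. The geometric mean of the null and alternative probabilities of $W=w$ is
$$
\eta^n\binom nw\vartheta^w(1-\vartheta)^{n-w},\qquad \vartheta=\frac1{1+e^{-\lambda/2}}\in\Big[\frac12,\frac34\Big],\qquad \eta^2=\frac12+\frac1{2\cosh(\lambda/2)} .
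$$
The binomial probability is at most $Cn^{-1/2}$, and $\eta\le e^{-\lambda^2/C}$ for $\lambda\le2$. This proves the one-sided bound. In the two-sided case each value of $R$ merges at most two values of $W$ with equal null probabilities, so $A$ is at most twice as large. ∎

### 3.4 Proof of Lemma 8

**Construction.** If $W\in\{0,n\}$, let $B$ be a fair sign. Otherwise let $r$ be the largest odd integer not exceeding $\min(W,n-W)$, so that $r\ge\frac12(n/2-|R|)$.

Draw indices $i_1,\dots,i_r$ without replacement from the positive differences, and $j_1,\dots,j_r$ from the negative ones. Given these and the data, draw independent signs $\xi_1,\dots,\xi_r$ with means $\psi(T_{i_l}-T_{j_l})$, where $\psi(x)=\tanh(x/b)$. Let $B_0$ be their majority.

Set $B=B_0$, except that in the two-sided case $B=-B_0$ when $W<n/2$.

**One comparison.** The signs $S_i$ are i.i.d. whatever $\boldsymbol\mu$ is. So given $W$, the list $(i_1,j_1,\dots,i_r,j_r)$ is uniform among lists of distinct indices. Condition also on the unordered pairs $\{i_l,j_l\}$. Their orientations are then independent and uniform.

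By (3), the $\xi_l$ are conditionally independent. Let $U'$ be an independent copy of the process $U$, and let $D=|\tau_{i_l}-\tau_{j_l}|$. Averaging over the orientation and using that $\psi$ is odd, the conditional mean of $\xi_l$ is
$$
m_t(D)=\tfrac12\,\mathbb E\big[\psi(D+U_t-U'_{-t})-\psi(D+U_{-t}-U'_t)\big].
$$
This is odd in $t$, and it is positive for $t>0$ by Fact 1.

Suppose $\delta\le1$ and $D\le b$. With probability $1/4$, both underlying uniform variables lie in $[1/4,3/4]$. On $[-1,1]\times[1/4,3/4]$, compactness gives $|U_t(v)|\le C$ and $\partial_tU_t(v)\ge1/C$. On this event the two arguments of $\psi$ at $t=\delta$ differ by at least $\delta/C$, and both lie in $[-2C,b+2C]$. As $b\ge1$, the function $b\psi'$ is bounded below there by a positive absolute constant. Off this event the integrand is still positive. Thus $m_\delta(D)\ge m:=\delta/(Cb)$.

**The majority.** The expected majority is an odd multilinear function of the $r$ means. Each partial derivative is the probability that the other $r-1$ signs tie, which is positive. So $\mathbb E[B_0\mid W]$ is odd in $t$ and positive for $t>0$.

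If all the means are at least $m$, integration along the diagonal shows that the expected majority is at least
$$
\int_0^{\min(m,\,r^{-1/2})}r\binom{r-1}{(r-1)/2}2^{1-r}(1-x^2)^{(r-1)/2}\,dx\ \ge\ \frac1C\min(1,m\sqrt r).
$$
This proves the lemma in the one-sided case.

**Two-sided case.** The law of the index list depends on $W$ only through $r$. Hence $\mathbb E[B_0\mid W]$ takes the same value at $W=n/2+u$ and at $W=n/2-u$. Also, for $t=\pm\delta$,
$$
\mathbb E[\operatorname{sgn}(W-n/2)\mid R=u]=\pm\tanh(\lambda u).
$$
For either sign of $t$, therefore, $\mathbb E_1[B\mid R=u]$ equals $\tanh(\lambda u)$ times its one-sided value. Under the null it is zero. ∎
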